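# How much specificity can confounding create?

Claude

*Autonomous unpublished manuscript*

**Summary.** The specificity score of Miao (2025) turns Hill's criterion into a test that is valid with a single unmeasured confounder. This paper asks how many false discoveries the same score can make when there are several confounders, of unknown number and with arbitrary loadings. Consider the treatment–outcome pairs whose association exceeds all but a fraction $\varepsilon$ of their estimated confounding biases. Causal effects can make these pairs a proportion of order $\varepsilon$ of all pairs. We prove that confounding alone reaches order $\varepsilon^2$ with two confounders and order $\varepsilon^{3/2}$ with any fixed number from three onwards, and that both exponents are exact. About $\log(1/\varepsilon)$ confounders, up to a constant factor, are necessary and sufficient to reach order $\varepsilon$. Hence the score finds strong sparse effects with a vanishing false discovery proportion, whatever the fixed number of confounders. Requiring a margin in magnitude improves the rate to the best that any method can attain. In contrast, the half of the score that rewards weak associations loses this protection with two confounders.

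**Keywords:** Acute sets; Cornfield's inequality; False discovery; Hill's specificity; Negative control; Unmeasured confounding

## 1. Introduction

Hill (1965) listed strength and specificity among the features of an association that point to causation. The case for strength is quantitative: Cornfield et al. (1959) showed that only a strong confounder can explain away a strong association. The case for specificity is that confounders act broadly and should seldom single out one treatment and one outcome. But several broad confounders can combine to do exactly that. Specificity therefore carries evidence only to the extent that confounding cannot produce it often.

Miao (2025) gave the criterion a formal basis. His specificity score tries every other treatment–outcome pair as a pair of negative controls, and records how often the observed association is more extreme than the resulting estimate of bias. With one confounder, every valid pair returns the same bias, so a null effect has a low score. His extension to multivariate confounders takes their dimension as known, and he leaves an unknown or growing dimension for future work.

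Other approaches obtain guarantees from additional structure. Adjustment with multiple outcomes or multiple treatments uses factor models (Wang et al., 2017; Miao et al., 2023). Methods for invalid proxies need enough valid proxies that are relevant to the confounders (Yu et al., 2025; Rakshit et al., 2025). Recovery theorems for a low-rank plus a sparse matrix impose incoherence on the loadings (Chandrasekaran et al., 2011; Hsu et al., 2011), which limits by assumption how specific the confounding can be. The score is also related to the tetrad diagnostics of Bradu and Hawkins (1982), whose additive baseline corresponds, on the log scale, to one confounder.

This paper keeps the score as it is and removes all restrictions on the loadings. Three questions arise: (i) how many null pairs can attain a high score; (ii) how many confounders are needed to explain away a collection of high scores; and (iii) whether unusually strong and unusually weak associations are equally trustworthy.

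The main result answers (i) with the exact exponent $3/2$, which does not deteriorate as confounders are added. Its proof connects specificity with a classical problem in geometry, on point sets that determine only acute angles.

Section 2 presents this result and its sharpness. Section 3 treats specificity in magnitude and derives a Cornfield-type inequality for the number of confounders. Section 4 considers weak associations and unrestricted confounding, and Section 5 discusses implications and limitations. Proofs are in the supplementary material that follows.

## 2. Specificity score with several confounders

### 2.1. Notation and problem setting

There are $K\ge3$ treatments $X$, $P\ge3$ outcomes $Y$ and $r\ge 1$ unobserved confounders $U$. All are centred and square integrable, and $E(XX^{\mathrm T})$ is invertible. We assume

$$Y=\beta^{\mathrm T}X+\alpha^{\mathrm T}U+e,\qquad E(e\mid X,U)=0. \tag{1}$$

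Let $\delta=\{E(XX^{\mathrm T})\}^{-1}E(XU^{\mathrm T})$. The coefficient matrix in the regression of $Y$ on $X$ is

$$\Gamma=\beta+\delta\alpha,\qquad \operatorname{rank}(\delta\alpha)\le r .$$

Nothing else is assumed about $\delta$ or $\alpha$. A pair $(i,j)$ is *null* if $\beta_{ij}=0$. We use the following uniform form of causal specificity, with $0\le\rho<1$.

**Assumption 1.** (i) Each outcome is affected by at most $\rho K$ treatments. (ii) Each treatment affects at most $\rho P$ outcomes.

For a target pair $(i,j)$, each $k\ne i$ and $p\ne j$ give the bias estimate $\Lambda_{kp}=\Gamma_{ip}\Gamma_{kj}/\Gamma_{kp}$, taken to be infinite if $\Gamma_{kp}=0$. Let $q_1$ and $q_2$ be the proportions of these estimates with $|\Lambda_{kp}|>|\Gamma_{ij}|$ and $|\Lambda_{kp}|<|\Gamma_{ij}|$, respectively. Miao's score is $\mathrm{SPC}_{ij}=\max(q_1,q_2)$. Thus $q_2$ rewards strong associations and $q_1$ rewards weak ones. We study $q_2$ first.

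Say that $(i,j)$ *beats* $(k,p)$ with margin $\lambda\ge1$ if

$$|\Gamma_{ij}\Gamma_{kp}|>\lambda\,|\Gamma_{ip}\Gamma_{kj}|. \tag{2}$$

The margin is $1$ unless stated otherwise. For $0<\varepsilon<1$, the set of *discoveries* is

$$\mathcal D_\lambda(\varepsilon)=\{(i,j):\ (i,j)\text{ beats at least }(1-\varepsilon)KP\text{ pairs with margin }\lambda\}.$$

No pair beats a pair in its own row or column. Hence $\mathcal D_1(\varepsilon)$ consists of the pairs with $\kappa q_2\ge1-\varepsilon$, where $\kappa=(1-1/K)(1-1/P)$. The *density* of a set of pairs is its size divided by $KP$.

**Proposition 1.** For every matrix $\Gamma$, the set $\mathcal D_\lambda(\varepsilon)$ has at most $2\varepsilon P$ pairs in each row and at most $2\varepsilon K$ in each column. In particular, its density is at most $2\varepsilon$.

Causal effects can attain this order, as Corollary 1 below shows. The question is how close confounding can come.

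### 2.2. The three-halves law

With one confounder, a null pair beats $(k,p)$ only if one of $\beta_{ip},\beta_{kj},\beta_{kp}$ is nonzero. There are then no false discoveries when $1-\varepsilon>3\rho$. This is the mechanism behind Theorem 2 of Miao (2025).

A second confounder destroys that mechanism. For generic loadings there are no ties, so every pair has $\mathrm{SPC}_{ij}\ge1/2$ even if $\beta=0$. An individual null pair can have $q_2=1$. Nevertheless, such pairs must be rare.

**Theorem 1 (Three-halves law).** Under Model (1) and Assumption 1(i), the density $s$ of null pairs in $\mathcal D_1(\varepsilon)$ satisfies

$$s\le 6^r\,(3\varepsilon^{3/2}+4\rho\varepsilon).$$

The bound holds for all $K$ and $P$, however strong or concentrated the confounding is. The analyst does not need to know $r$ to compute the discoveries.

To see where the exponent comes from, take $\rho=0$ and draw three discoveries at random. By Proposition 1, their rows and columns are spread out. The first therefore fails to beat the pair formed by the row of the second and the column of the third with probability at most $4\varepsilon^3/s^2$. If $s$ greatly exceeds $\varepsilon^{3/2}$, there is a large collection of discoveries within which no such failure occurs. The following lemma shows that a low-rank matrix cannot contain one.

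**Lemma 1.** Let $M$ be a real $n\times n$ matrix of rank at most $r$ such that

$$|M_{tt}M_{uv}|>|M_{ut}M_{tv}|\quad\text{for all distinct }t,u,v. \tag{3}$$

Then $n\le 6^r/2$.

Condition (3) has no margin, so $M$ may be arbitrarily close to a matrix of rank one. Rank bounds for perturbed identity matrices (Alon, 2009) therefore do not apply. For example, let $M_{uv}=1+h\langle z_u,z_v\rangle$ with $h>0$ small. Then (3) holds whenever all angles determined by the points $z_t$ are acute. The proof reduces a general $M$ to an antipodal point set and finishes with the volume argument of Danzer and Grünbaum (1962).

Theorem 1 separates false discoveries from true ones. For the next statement, suppose that the units of the treatments and outcomes can be chosen so that $1\le|(\delta\alpha)_{kp}|\le L$ for all $k,p$. The discoveries do not depend on the units, and neither the units nor $L$ need be known. Call an effect *$\lambda$-strong* if $|\beta_{ij}|>L+\lambda L^2$ in these units.

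**Corollary 1.** Under Model (1) and Assumption 1 with $0<\rho<1/3$, the set $\mathcal D_\lambda(3\rho)$ contains every $\lambda$-strong effect. Its null pairs have density at most $28\cdot6^r\rho^{3/2}$.

If the strong effects have density at least $a\rho$, the false discovery proportion is thus at most $28\cdot 6^r\rho^{1/2}/a$. For fixed $a>0$ and $r$, it tends to zero as the effects become more specific.

### 2.3. Sharpness

Let $F_r(\varepsilon,\rho)$ be the supremum of the density of null pairs in $\mathcal D_1(\varepsilon)$. The supremum is over all $K$, $P$ and all models (1) with $r$ confounders that satisfy Assumption 1. It is nondecreasing in $r$ and $\rho$.

**Theorem 2 (Sharpness).**

(a) For $r\ge3$, $\;F_r(\varepsilon,0)\ge2^{-8}\min(\varepsilon,\,2^{r/2}\varepsilon^{3/2})$.

(b) $(\varepsilon^2+\rho\varepsilon)/12\le F_2(\varepsilon,\rho)\le12\varepsilon^2+18\rho\varepsilon$.

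Together with Theorem 1, this determines the worst case up to constants depending only on $r$:

$$F_2(\varepsilon,\rho)\asymp\varepsilon^2+\rho\varepsilon,\qquad F_r(\varepsilon,\rho)\asymp\varepsilon^{3/2}+\rho\varepsilon\quad(r\ge3).$$

It also shows that the factor in Theorem 1 must be exponential in $r$. To produce discoveries of density of order $\varepsilon$ with no causal effect, $\log_2(1/\varepsilon)+O(1)$ confounders suffice and $\log_{36}(1/\varepsilon)-O(1)$ are necessary.

The extremal example for $r=3$ is simple. Take $K=P=m^2$. Let $\Gamma_{kp}=1+h\cos\{2\pi(k-p)/m\}$ for $k,p\le m$, with $h>0$ small, and let $\Gamma_{kp}=1$ otherwise. This describes a general confounder together with a seasonal one, which has a sine and a cosine component and acts on a few treatments and outcomes. Each of the $m=K^{1/2}$ pairs that peak in the same season has $q_2\ge1-4/K$.

### 2.4. Estimation

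In practice $\Gamma$ is estimated. Suppose that bounds $0\le l_{kp}\le|\Gamma_{kp}|\le u_{kp}$ hold simultaneously with a given confidence, for instance by Bonferroni's method. Count (2) as established only if $l_{ij}l_{kp}>\lambda u_{ip}u_{kj}$.

On the coverage event, the resulting discoveries form a subset of $\mathcal D_\lambda(\varepsilon)$ for every $\varepsilon$ and $\lambda$. All upper bounds on null pairs in $\mathcal D_\lambda(\varepsilon)$ then hold with the same confidence, even if $\varepsilon$ and $\lambda$ are chosen after seeing the data.

## 3. Sensitivity analysis for the number of confounders

Hill also drew attention to specificity in the magnitude of an association. The score $q_2(\eta)$ of Miao (2025, Section 3) measures this: it uses (2) with $\lambda=(1+\eta)/(1-\eta)^2$. It was introduced to guard against small violations of causal specificity. It turns out to guard against additional confounders as well.

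**Theorem 3 (Specificity in magnitude).** Under Model (1) and Assumption 1(i), for $\lambda>1$ the density $s$ of null pairs in $\mathcal D_\lambda(\varepsilon)$ satisfies

$$s\le4N\varepsilon(\varepsilon+\rho).$$

Here one may take $N=\{(3\lambda-1)/(\lambda-1)\}^r$. If $\lambda^2>r$, one may also take $N=r(\lambda^2-1)/(\lambda^2-r)$.

Any fixed margin thus changes the exponent from $3/2$ to $2$. If $\lambda^2\ge2r-1$, then $N\le2r$ and the exponential factor disappears. The value $\eta=0.4$ in Miao's simulations meets this condition for up to eight confounders. Under the condition, the null pairs in $\mathcal D_\lambda(3\rho)$ have density at most $96r\rho^2$. No method can improve on this by more than a constant factor.

**Proposition 2.** Let $r\ge 2$, let $\rho K$ and $\rho P$ be positive integers, and let $(r-1)\rho\le1$. Consider any rule that maps the distribution of $(X,Y)$ to a set of pairs. Suppose it finds every $\lambda$-strong effect in every one-confounder model satisfying Assumption 1. Then it reports pairs of density at least $(r-1)\rho^2$ in some model with $r$ confounders and $\beta=0$.

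Theorem 3 can also be read in the manner of Cornfield's inequality. Take a subset of $\mathcal D_\lambda(\varepsilon)$ with density $s$, and suppose that $\nu=s/\{4\varepsilon(\varepsilon+\rho)\}>1$. Under Assumption 1(i), a critic who holds that all these pairs are null must posit

$$r\ \ge\ \frac{\nu\lambda^2}{\nu+\lambda^2-1}\ \ge\ \frac12\min(\nu,\lambda^2) \tag{4}$$

confounders, whatever their strength. Indeed, (4) is immediate if $r\ge\lambda^2$, and otherwise it rearranges $\nu\le N$.

For example, let $K=P=500$, and suppose that 300 associations are each more than five times as large as all their bias estimates. Take $\varepsilon=0.004$ and $\rho=0$, so that $\nu=18.75$. An explanation with no causal effects then needs at least 11 confounders.

## 4. Weak associations and unrestricted confounding

Miao (2025) includes $q_1$ in the score so as to detect effects that cancel the confounding bias. No three-halves law holds for this half, because two confounders can cancel each other.

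**Proposition 3.** For every $K=P$ and $\lambda\ge1$, there is a model with two confounders and $\beta=0$ in which $K$ pairs satisfy $|\Lambda_{kp}|>\lambda|\Gamma_{ij}|$ for all their bias estimates. These pairs have $\mathrm{SPC}_{ij}=q_1=1$.

With $\varepsilon=2/K$, these pairs have $\kappa q_1\ge1-\varepsilon$ and density $\varepsilon/2$. No fixed margin removes the problem.

Finally, we drop the restriction on the number of confounders. Every matrix $\Gamma$ can then arise with $\beta=0$, and the leading constants can be found exactly.

**Theorem 4 (Unrestricted confounding).** Let $\Gamma$ be any matrix with nonzero entries. Let $s$ be the density of pairs with $\kappa q_2\ge1-\varepsilon$, and $s'$ the density of pairs with $\kappa\,\mathrm{SPC}_{ij}\ge1-\varepsilon$. Then

$$s-s^2+\tfrac12s^3\le\varepsilon,\qquad \tfrac34s'-\tfrac34s'^2+\tfrac5{16}s'^3\le\varepsilon .$$

As $\varepsilon\to0$, the suprema of $s$ and $s'$ over all such matrices are $\varepsilon+\varepsilon^2+O(\varepsilon^3)$ and $\tfrac43\varepsilon+\tfrac{16}9\varepsilon^2+O(\varepsilon^3)$, respectively.

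For a pair chosen uniformly at random, $\tfrac43(1-\kappa\,\mathrm{SPC})$ is therefore a P value to first order, with no model at all. The factor $4/3$ cannot be reduced.

## 5. Discussion

### 5.1. Implications for Hill's criteria

The table gives the order of the largest density of high scores that confounding alone can produce.

| Evidence | Number of confounders | Worst-case density |
|---|---|---|
| Strong association | $1$ | $0$ |
| Strong association | $2$ | $\varepsilon^2$ |
| Strong association | any fixed $r\ge3$ | $\varepsilon^{3/2}$ |
| Strong association | at least $\log_2(1/\varepsilon)$ | $\varepsilon$ |
| Strong association, fixed margin $\lambda>1$ | any fixed $r\ge2$ | $\varepsilon^2$ |
| Weak association | any $r\ge2$ | $\varepsilon$ |

Strength and specificity constrain a noncausal explanation in different ways. Strength forces the confounders to be strong, whereas specificity repeated across many pairs forces them to be numerous. The results support the practice of using the two criteria together. They also suggest reporting $q_1$ and $q_2$ separately, since evidence from $q_1$ depends far more on there being a single confounder.

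### 5.2. Limitations and extensions

The bounds concern the number of false discoveries and do not certify any particular pair. They require many treatments and outcomes, because discoveries exist only if $\varepsilon\ge1-\kappa$.

The exponents are exact, but the best base of the exponential factor in Theorem 1 is determined only to lie between $\sqrt2$ and $6$. With the present constant, Theorem 1 improves on Proposition 1 only for very small $\varepsilon$. Theorems 3 and 4 are more useful for numerical work.

Linearity enters only through the rank of the bias. The proofs apply to any matrix of association measures that agrees, on the null pairs, with a matrix of rank at most $r$. Confounding of only approximately low rank remains to be studied.

## Supplementary material

### S1. Proof of Proposition 1

Suppose that row $i$ has discoveries in a set $J$ of $d$ columns. For $j,p\in J$ and any $k$, it cannot happen both that $(i,j)$ beats $(k,p)$ and that $(i,p)$ beats $(k,j)$. So at least half of these $Kd^2$ comparisons fail. Each discovery fails at most $\varepsilon KP$ comparisons. Hence $Kd^2/2\le d\varepsilon KP$, which gives $d\le2\varepsilon P$. The argument for columns is the same. ∎

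This is the classical counting argument for tournaments, used also for the jackknife+ (Barber et al., 2021).

We record a consequence. Let $S$ be the set of null pairs in $\mathcal D_\lambda(\varepsilon)$, suppose its density $s$ is positive, and put $c=2\varepsilon/s$. A uniform draw from $S$ lies in any given row with probability at most $c/K$, and in any given column with probability at most $c/P$.

Let $(i_t,j_t)$, $t=1,2,\dots$, be independent uniform draws from $S$, and let $p$ be an independent uniform column. For distinct $t,u,v$, with margin $\lambda$ and under Assumption 1(i),

$$
\begin{aligned}
\Pr\{(i_t,j_t)\text{ does not beat }(i_u,j_v)\}&\le c^2\varepsilon,\\
\Pr\{(i_t,j_t)\text{ does not beat }(i_u,p)\}&\le c\varepsilon,\\
\Pr(\beta_{i_uj_v}\ne0)&\le c\rho .
\end{aligned}\tag{5}
$$

The first two bounds follow by conditioning on $(i_t,j_t)$, and the third by conditioning on $j_v$.

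### S2. Proof of Lemma 1

Since $6^r/2\ge3$, we may assume $n\ge3$. Then (3) forces every entry of $M$ to be nonzero. Multiplying rows or columns by nonzero numbers preserves both (3) and the rank.

*Step 1: normalization.* Scale the rows so that $M_{tt}=1$. For distinct $t,u,v$, multiply the inequalities $|M_{uv}|>|M_{ut}M_{tv}|$ and $|M_{tv}|>|M_{tu}M_{uv}|$. This gives

$$|M_{ut}M_{tu}|<1\qquad(t\ne u). \tag{6}$$

Consequently, for all $t,u,v$, distinct or not,

$$|M_{tv}|\ge|M_{tu}|\,|M_{uv}|. \tag{7}$$

Replace $M_{uv}$ by $|M_{1u}|M_{uv}/|M_{1v}|$. The diagonal, (6) and (7) are unchanged. By (7) with $t=1$, every new entry has absolute value at most $1$.

*Step 2: removing the signs.* Give the row space of $M$ the maximum norm, and write $m_t$ for row $t$. The $2n$ open balls of radius $1/2$ centred at the points $\pm m_t$ lie in the ball of radius $3/2$ about the origin. The space has dimension at most $r$. By comparing volumes, some point belongs to at least $2n/3^r$ of the small balls.

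The centres of those balls are at mutual distance less than $1$, so they cannot include both $m_t$ and $-m_t$. Write them as $\omega_tm_t$ for $t\in T$, where $\omega_t=\pm1$ and $|T|\ge2n/3^r$.

For $t,u\in T$, coordinate $t$ of the difference of two centres gives $|\omega_t-\omega_uM_{ut}|<1$. Hence $\omega_u\omega_tM_{ut}>0$. The matrix

$$A=(|M_{uv}|)_{u,v\in T}=(\omega_u\omega_vM_{uv})_{u,v\in T}$$

therefore has rank at most $r$.

*Step 3: antipodality.* It remains to prove $|T|\le2^r$, and we may assume $|T|\ge2$. The entries of $A$ lie in $(0,1]$. Thus (7) gives $A_{tv}\ge A_{tu}A_{uv}\ge A_{tu}+A_{uv}-1$, that is,

$$A_{tu}-A_{tv}\le A_{uu}-A_{uv}\qquad(t,u,v\in T).$$

Let $Q$ be the convex hull of the rows $a_t$ of $A$, and let $d\le r$ be its dimension. Fix $u\ne v$. The last inequality says that $\phi(x)=x_u-x_v$ attains its maximum over $Q$ at $a_u$. Exchanging $u$ and $v$ shows that it attains its minimum at $a_v$. By (6), $\phi(a_u)-\phi(a_v)=2-A_{uv}-A_{vu}>0$, so $\phi$ is not constant on $Q$.

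The sets $(a_u+Q)/2$ and $(a_v+Q)/2$ lie on opposite sides of the hyperplane $\phi=\{\phi(a_u)+\phi(a_v)\}/2$. Their intersection therefore has zero $d$-dimensional volume. All $|T|$ sets $(a_t+Q)/2$ lie in $Q$, and each has $2^{-d}$ times its volume. Hence $|T|\le2^d\le2^r$, and $n\le6^r/2$. ∎

### S3. Proofs of Theorem 1 and Corollary 1

We use sampling followed by deletion, as Erdős and Füredi (1983) did for acute sets. Assume $s>0$, put $N=6^r/2$, and draw $2N$ independent pairs $(i_t,j_t)$ from $S$.

Call an ordered triple of distinct indices $(t,u,v)$ bad if $(i_t,j_t)$ does not beat $(i_u,j_v)$. Call an ordered pair of distinct indices $(u,v)$ bad if $\beta_{i_uj_v}\ne0$. Delete one index from each bad triple and each bad pair.

On the remaining indices, the matrix $M_{uv}=\Gamma_{i_uj_v}$ satisfies (3). All its entries come from null pairs, so $M_{uv}=(\delta\alpha)_{i_uj_v}$ and its rank is at most $r$. By Lemma 1, at most $N$ indices remain. There are therefore always at least $N$ bad triples and pairs. Taking expectations and using (5),

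$$N\le(2N)^3c^2\varepsilon+(2N)^2c\rho .$$

Substituting $c=2\varepsilon/s$ gives $s^2\le32N^2\varepsilon^3+8N\rho\varepsilon s$. Thus

$$s\le\sqrt{32}\,N\varepsilon^{3/2}+8N\rho\varepsilon\le6^r(3\varepsilon^{3/2}+4\rho\varepsilon),$$

which proves Theorem 1.

For the corollary, fix a $\lambda$-strong pair $(i,j)$. By Assumption 1, at least $(1-3\rho)KP$ pairs $(k,p)$ have $\beta_{ip}=\beta_{kj}=\beta_{kp}=0$. For each of them,

$$|\Gamma_{ij}\Gamma_{kp}|>\lambda L^2\ge\lambda|\Gamma_{ip}\Gamma_{kj}|.$$

Hence $(i,j)\in\mathcal D_\lambda(3\rho)$. The bound on null pairs follows from Theorem 1, because $\mathcal D_\lambda(3\rho)\subset\mathcal D_1(3\rho)$ and $3(3\rho)^{3/2}+12\rho^2\le28\rho^{3/2}$. ∎

### S4. Proof of Theorem 2

*Realizing a matrix by a model.* Any $\beta$, together with any bias matrix $\delta\alpha$ of rank at most $r$, arises from Model (1). Take independent $X\sim N(0,I)$, $\zeta\sim N(0,\tau I)$ and $e\sim N(0,I-\tau\alpha^{\mathrm T}\alpha)$, with $\tau>0$ small. Put $U=\delta^{\mathrm T}X+\zeta$. Then

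$$X\sim N(0,I),\qquad Y\mid X\sim N(\Gamma^{\mathrm T}X,I). \tag{8}$$

So it suffices to construct matrices.

*Part (a).* Gerencsér and Harangi (2019) proved that, for $d\ge2$, there are $2^{d-1}+1$ points in $\mathbb R^d$ any three of which form an acute triangle. Set

$$N=\min\{\max(1,2^{r-4}),\lfloor4/\varepsilon\rfloor\},\qquad m=\big\lceil\{4/(N\varepsilon)\}^{1/2}\big\rceil,\qquad K=P=Nm^2 .$$

Then $4/\varepsilon\le K\le16/\varepsilon$. For $r\ge4$, choose $a_0,\dots,a_N\in\mathbb R^{r-3}$ such that

$$\langle a_l-a_u,\,a_l-a_v\rangle>0\qquad(u\ne l,\ v\ne l).$$

The quoted theorem supplies these points for $r\ge5$, and two distinct points suffice for $r=4$. For $r=3$ we have $N=1$, and these coordinates are omitted.

Choose distinct unit vectors $b_1,\dots,b_m\in\mathbb R^2$ and a small $\gamma>0$. Define $z_1,\dots,z_K\in\mathbb R^{r-1}$ as follows. For $1\le l\le N$, group $l$ consists of the $m$ points $(a_l,\gamma b_t)$. The other $K-Nm$ points equal $(a_0,0)$ and form the background.

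Fix $z_i=(a_l,\gamma b_t)$. For $k,p\ne i$, put $G_{kp}=\langle z_i-z_k,z_i-z_p\rangle$. This is positive in each of two cases.

1. One of the indices, say $p$, is in the background. Writing $z_k=(a_u,\gamma b)$, we have
$$G_{kp}=\langle a_l-a_u,a_l-a_0\rangle+\gamma^2(1-\langle b_t,b\rangle).$$
Both terms are nonnegative. The first is positive if $k$ is in a group other than $l$. The second is positive if $k$ is in group $l$ or in the background.
2. Both indices are in groups other than $l$. Then $G_{kp}$ has a positive limit as $\gamma\to0$, so it is positive for small $\gamma$.

The pairs not covered are at most $2K$ with $k=i$ or $p=i$, and at most $2m\cdot Nm=2K$ others.

Now let $\beta=0$ and $\Gamma_{kp}=1+h\langle z_k,z_p\rangle$, a matrix of rank at most $r$. For small $h>0$ its entries are positive, and

$$\Gamma_{ii}\Gamma_{kp}-\Gamma_{ip}\Gamma_{ki}=hG_{kp}+O(h^2).$$

Thus, for small $h$, each of the $Nm$ pairs $(i,i)$ outside the background beats all but at most $4K\le\varepsilon K^2$ pairs. Since $N\ge\min(2^{r-4},1/\varepsilon)$, their density is

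$$Nm/K^2=N^{1/2}K^{-3/2}\ge N^{1/2}\varepsilon^{3/2}/64\ge2^{-8}\min(\varepsilon,2^{r/2}\varepsilon^{3/2}).$$

*Part (b), lower bound.* This construction works for every margin $\lambda\ge1$, so it also shows that the order in Theorem 3 is exact for $r\ge2$.

Let $K=P=\lceil2/\varepsilon\rceil\le3/\varepsilon$ and $m=\lfloor\rho K\rfloor+1$. Let the bias equal $1+\lambda$ on the leading $m\times m$ block and $1$ elsewhere. Its rank is at most two. Let $\beta$ equal $-\lambda$ on the off-diagonal entries of that block and $0$ elsewhere. Assumption 1 holds.

The matrix $\Gamma$ equals $1$ everywhere except at $m$ null diagonal pairs, where it equals $1+\lambda$. Each of these beats, with margin $\lambda$, all $(K-1)^2\ge(1-\varepsilon)K^2$ pairs outside its row and column. Their density is

$$m/K^2\ge\max(\varepsilon^2/9,\ \rho\varepsilon/3)\ge(\varepsilon^2+\rho\varepsilon)/12 .$$

*Part (b), upper bound.* Assume $s>0$. Draw three pairs from $S$ and a column $p$, as in (5). Suppose that, for all $t\ne u$, the pair $(i_t,j_t)$ beats $(i_u,p)$ and $\beta_{i_uj_t}=\beta_{i_up}=0$. Then each $\Gamma_{i_up}$ is nonzero, and the three vectors

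$$x_u=(\Gamma_{i_uj_1},\Gamma_{i_uj_2},\Gamma_{i_uj_3},\Gamma_{i_up})/\Gamma_{i_up}$$

span a space of dimension at most two. Their last coordinates equal $1$, so they lie on a line. One of them, say $x_t$, is then a convex combination of the other two. But (2) says that coordinate $t$ of $x_t$ is strictly larger in absolute value than coordinate $t$ of either other vector, a contradiction.

So at least one of the supposed events always fails. By (5) and Assumption 1(ii), $1\le6c(\varepsilon+\rho)+3\rho$. Multiplying by $s$ and using $s\le2\varepsilon$ gives $s\le12\varepsilon^2+18\rho\varepsilon$. ∎

### S5. Proofs of Theorem 3 and Proposition 2

Assume $s>0$ and fix a column $p$. Join $(i,j),(k,l)\in S$ by an edge if all of the following hold:

- $(i,j)$ beats $(k,p)$ with margin $\lambda$;
- $(k,l)$ beats $(i,p)$ with margin $\lambda$;
- $\beta_{kj}=\beta_{il}=0$.

This graph has no loops. Given a clique $\{(i_t,j_t)\}$ of size $n\ge2$, define

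$$M_{uv}=\frac{\Gamma_{i_uj_v}\,\Gamma_{i_vp}}{\Gamma_{i_vj_v}\,\Gamma_{i_up}} .$$

The denominators are nonzero by (2). The matrix $M$ is obtained by rescaling the rows and columns of a submatrix of $\delta\alpha$, so its rank is at most $r$. It has unit diagonal, and $|M_{uv}|<1/\lambda$ for $u\ne v$.

Two standard arguments bound $n$ (see Alon, 2009). First, the rows of $M$ lie in the unit ball of the maximum norm and are more than $1-1/\lambda$ apart. Comparing volumes in the row space gives

$$n\le\{1+2/(1-1/\lambda)\}^r=\{(3\lambda-1)/(\lambda-1)\}^r .$$

Second, the trace is at most the sum of the singular values. The Cauchy–Schwarz inequality then gives

$$n^2\le r\sum_{u,v}M_{uv}^2\le rn\{1+(n-1)/\lambda^2\},$$

so $n(\lambda^2-r)\le r(\lambda^2-1)$.

Every clique therefore has size at most $N$, where $N\ge1$ is either value in the theorem. By Turán's theorem, a graph on $|S|$ vertices with this property has at most $(1-1/N)|S|^2/2$ edges. Two independent draws from $S$ are thus non-adjacent with probability at least $1/N$. Averaging over $p$ and using (5),

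$$1/N\le2c(\varepsilon+\rho)=4\varepsilon(\varepsilon+\rho)/s .$$

This proves Theorem 3.

For Proposition 2, choose $r-1$ blocks of size $\rho K\times\rho P$ with disjoint rows and disjoint columns. Let $\Gamma$ equal $3+\lambda$ on the blocks and $1$ elsewhere. This matrix has two explanations.

- There is one confounder, with bias $1$ everywhere, and there are $\lambda$-strong effects of size $2+\lambda$ on the blocks.
- There are $r$ confounders and $\beta=0$, since $\operatorname{rank}\Gamma\le r$.

By (8), both can be realized with the same distribution of $(X,Y)$. The rule must report all the blocks, whose total density is $(r-1)\rho^2$. ∎

### S6. Proofs of Proposition 3 and Theorem 4

For Proposition 3, take $\Gamma_{kp}=k-p+\gamma$ with $0<\gamma<1/(4K\lambda)$. This matrix has rank two. For the target $(i,i)$ and any $k,p\ne i$,

$$|\Lambda_{kp}|=\frac{|i-p+\gamma|\,|k-i+\gamma|}{|k-p+\gamma|}\ge\frac1{4K}>\lambda\gamma=\lambda|\Gamma_{ii}| .\qquad∎$$

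*Upper bounds in Theorem 4.* Let $i,k$ be uniform rows and $j,p$ uniform columns, all independent. For a real $K\times P$ matrix $\sigma$, put

$$\theta=\operatorname{sign}(|\Gamma_{ij}\Gamma_{kp}|-|\Gamma_{ip}\Gamma_{kj}|),\qquad V=\sigma_{ij}-\sigma_{ip}-\sigma_{kj}+\sigma_{kp}.$$

Exchanging $i$ with $k$, or $j$ with $p$, reverses the sign of $\theta$. Hence

$$4E(\sigma_{ij}\theta)=E(V\theta)\le E|V|. \tag{9}$$

For real $t$, let $z_{ij}=\exp(\mathrm i t\sigma_{ij})$. The box-norm inequality (see Gowers, 2006), which is two applications of Cauchy–Schwarz, gives

$$E\cos(tV)=E_{j,p}\big|E_i\,z_{ij}\bar z_{ip}\big|^2\ge\big(E_i|E_jz_{ij}|^2\big)^2\ge|Ez_{ij}|^4\ge\{E\cos(t\sigma_{ij})\}^4 .$$

The last two expressions are characteristic functions of $\xi_1-\xi_2-\xi_3+\xi_4$ with independent, identically distributed terms. In the first, $\xi_1$ has the law of $\sigma_{ij}$. In the second, it has the law of $\sigma_{ij}$ times an independent fair sign. Since $|x|=(2/\pi)\int_0^\infty(1-\cos tx)t^{-2}\,dt$, both choices give

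$$E|V|\le E|\xi_1-\xi_2-\xi_3+\xi_4|. \tag{10}$$

For the first inequality of the theorem, let $\sigma$ be the indicator of $\mathcal D_1(\varepsilon)$. Then $E(\sigma_{ij}\theta)\ge s(1-2\varepsilon)$. Taking the $\xi$'s to be Bernoulli with mean $s$, (9) and (10) yield

$$4s(1-2\varepsilon)\le4s-8s^2+8s^3-4s^4 .$$

For the second, let $\sigma_{ij}=1$ if $\kappa q_2\ge1-\varepsilon$. Otherwise let $\sigma_{ij}=-1$ if $\kappa q_1\ge1-\varepsilon$, and $\sigma_{ij}=0$ if not. Then $E(\sigma_{ij}\theta)\ge s'(1-2\varepsilon)$. Use the symmetrized $\xi$'s. A sum of $0,1,2,3,4$ fair signs has mean absolute value $0,1,1,3/2,3/2$, respectively. Hence

$$4s'(1-2\varepsilon)\le4s'-6s'^2+6s'^3-\tfrac52s'^4 .$$

Rearranging gives the two stated inequalities.

*Attainment.* Fix $0<x<1$ and take $K=P$. Let the $\sigma_{kp}$ be independent Bernoulli variables with mean $x$. Put $\log\Gamma_{kp}=\sigma_{kp}$ when $\sigma_{kp}\ne0$. Otherwise draw $\log\Gamma_{kp}$ independently and uniformly from $(-1/4,1/4)$.

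Condition on $\sigma_{ij}=1$, and take $k\ne i$ and $p\ne j$. The comparison (2) succeeds if $V>0$ and fails if $V<0$. If $V=0$, it succeeds with probability $1/2$, unless all four $\sigma$'s are nonzero, in which case it fails. The failure probability is therefore

$$x(1-x)^2+x^2(1-x)+x^3=x-x^2+x^3 .$$

Comparisons that use different $k$ and different $p$ are independent, so the proportion of failures has variance $O(1/K)$. If $\varepsilon>x-x^2+x^3$, Chebyshev's inequality shows that the expected density of discoveries is at least $x-o(1)$ as $K\to\infty$. The supremum of $s$ is then at least $x$.

For $s'$, let $\sigma_{kp}$ equal each of $\pm1$ with probability $x/2$ and $0$ otherwise, and use $q_1$ when $\sigma_{ij}=-1$. If $0,1,2,3$ of the other three $\sigma$'s are nonzero, the failure probability is $0,1/4,1/4,1/2$, respectively. Its mean is $\tfrac34x-\tfrac34x^2+\tfrac12x^3$, and the same argument applies.

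In each case, the polynomial attained differs from the one in the upper bound only in its cubic term. The polynomials in the upper bounds are strictly increasing on $[0,1]$. Inverting near zero gives the two expansions. ∎
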